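# SUBDIFFERENTIAL PROFILES OF DISTANCE FUNCTIONS ALONG PROJECTION SEGMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nam estimated subgradients of distance functions at an out-of-set point by subgradients at *intermediate points* between that point and its projections. We determine how far such estimates can be improved for closed sets and Lipschitz moving sets in finite dimensions, when the projection is unique. Along the projection segment, the limiting and right-sided subdifferentials *cannot grow across a gap around a convex set*. Together with monotonicity and elementary compactness and continuity properties, this law characterizes the families of these subdifferentials that occur. When the Fréchet subdifferential at the reference point is nonempty, we also characterize the joint behavior of all three subdifferentials. Here the norm matters. For sets moving in the Euclidean plane there is exactly one further restriction, a *concavity law* valid in every Hilbert space, while for a certain smooth and strictly convex plane there is none. After rescaling, all admissible families in $\mathbb R^m$ are realized by distances to fixed closed sets in a single strictly convex space of dimension $m+2$.

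*Mathematics Subject Classification*: 49J52, 49J53.

*Key words and phrases*: Distance functions, Intermediate points, Limiting and right-sided subgradients, Prescribed subdifferentials.

## 1. Introduction

The subject of this paper is the behavior of subgradients of the *standard distance function*

$$d(x;\Omega):=\inf_{y\in\Omega}\|x-y\| \tag{1.1}$$

and of the *general distance function*

$$\rho(z,x):=d(x;F(z)),\qquad F\colon Z\rightrightarrows X, \tag{1.2}$$

as $x$ travels from an out-of-set position to its projection. Mordukhovich and Nam [10, Theorems 3.3 and 3.7] proved upper estimates which, if $\bar x\notin F(\bar z)$ has a unique projection $\bar\omega$, give

$$\partial^\bullet\rho(\bar z,\bar x)\subset\partial^\bullet\rho(\bar z,t\bar\omega+(1-t)\bar x),\qquad 0<t<1. \tag{1.3}$$

Here $\partial^\bullet$ is the Fréchet subdifferential or, under a well-posedness condition, the limiting one. They also related normals to enlargements of the set to the *right-sided* subdifferential introduced in [9].

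Thus subdifferentials grow toward the projection. For (1.1) in a Euclidean space both sides of (1.3) are the same singleton. With a parameter or a nonsmooth norm, however, (1.3) leaves open how fast the sets can grow and which sets can follow one another. We call the family of subdifferentials along the segment a *profile* and ask which profiles occur. For finite-dimensional spaces, Lipschitz mappings, and a unique projection, the answers are as follows.

* If a compact convex set $D$ contains the limiting subdifferential at $\bar x$, then the limiting subgradients outside $D$ at an intermediate point, if there are any, accumulate at $D$. The same holds for right-sided subgradients (Theorem 3.2).
* Every bounded monotone family of nonempty compact sets obeying this *gap law* is a right-sided profile. The limiting profiles are those among them that are continuous from the side of the projection. Any smooth and strictly convex $X$ of dimension at least two can be used (Theorem 4.3).
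* If the Fréchet subdifferential at $\bar x$ is nonempty, the possible pairs of Fréchet and right-sided profiles are described by monotonicity, the elementary relations between the two subdifferentials, and a gap law. In the Euclidean plane exactly one condition must be added: the Fréchet profile is concave in the reciprocal of the distance (Theorems 3.3 and 5.2).

We do not treat proximal subgradients, nor pairs of profiles whose Fréchet member is empty at $\bar x$.

Later work related to (1.3) includes subdifferential formulas for minimal time functions [5, 11] and the propagation of subgradients along optimal trajectories [1, 2]. We know of no earlier converse to such propagation results. The closest realization theorems concern individual subdifferentials. Henrion [4] used auxiliary variables, as we do, to realize every compact set as a limiting subdifferential up to homeomorphism, and exactly as a partial subdifferential. Daniilidis, Deville and Tapia-García [3] realized all compact connected sets with nonempty interior as limiting subdifferentials of one differentiable function. Here the function must be a distance function, and its subdifferentials are prescribed at every point of a projection segment.

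Section 2 fixes the setting. Section 3 establishes the gap and concavity laws. Sections 4 and 5 contain the constructions. In Section 6 we transfer them to (1.1) and draw consequences for the estimates of [10].

Throughout, $|\cdot|$ and $\mathbb B$ denote the Euclidean norm and closed unit ball, $B(x;r)$ is a closed ball in the space at hand, and $\Pi(x;\Omega)$ is the set of nearest points to $x$ in $\Omega$. Products carry the sum norm unless another is specified. The support function of $C$ is $\sigma_C$.

## 2. Preliminaries

Except in Theorem 3.3 and Corollary 3.4, all spaces are finite-dimensional. For $\varepsilon\ge0$ put

$$\widehat\partial_\varepsilon f(x):=\Big\{x^*\ \Big|\ \liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$

The *Fréchet subdifferential* is $\widehat\partial f:=\widehat\partial_0f$. Clearly

$$f\le g\ \text{ and }\ f(x)=g(x)\quad\Longrightarrow\quad\widehat\partial_\varepsilon f(x)\subset\widehat\partial_\varepsilon g(x). \tag{2.1}$$

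Let $f$ be locally Lipschitz. The *limiting subdifferential* $\partial f(\bar x)$ consists of the limits of $x_k^*\in\widehat\partial_{\varepsilon_k}f(x_k)$ with $x_k\to\bar x$ and $\varepsilon_k\downarrow0$. Requiring also $f(x_k)\ge f(\bar x)$ gives the *right-sided subdifferential* $\partial_\ge f(\bar x)$. The *Clarke subdifferential* is $\operatorname{co}\partial f(\bar x)$. These four subdifferentials do not depend on the norm used in their definitions.

We use the following standard facts [8, 12]. The set $\widehat\partial f(x)$ is compact and convex. The mapping $\partial f$ has nonempty compact values and closed graph, and one may take $\varepsilon_k=0$ in its definition. The sum rule gives, in a Euclidean space,

$$\widehat\partial_\varepsilon f(x)\subset\partial f(x)+\varepsilon\mathbb B, \tag{2.2}$$

and the mean value theorem gives

$$f(x+h)-f(x)\ge\min_{x^*\in\partial f(\bar x)}\langle x^*,h\rangle-o(1)\|h\|\quad\text{as }(x,h)\to(\bar x,0). \tag{2.3}$$

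We also need two results of [10]. Let $\Omega$ be closed, $d:=d(\cdot;\Omega)$, and $d(y)=s>0$. By [10, Proposition 3.2],

$$\widehat\partial d(y)\subset\widehat\partial d(w+\theta(y-w))\quad\text{for }w\in\Pi(y;\Omega),\ 0\le\theta\le1. \tag{2.4}$$

By [10, Theorem 4.4(ii)], the limiting normal cone to the enlargement $\Omega_s:=\{d\le s\}$ is

$$N(y;\Omega_s)=\{0\}\cup\bigcup_{\lambda>0}\lambda\,\partial_\ge d(y). \tag{2.5}$$

Translating and dilating both variables in (1.2), we normalize $\bar z=0$, $\bar\omega=0$, and $\bar x=p$ with $\|p\|=1$. Our standing hypothesis is:

**(H)** *The mapping $F\colon\mathbb R^m\rightrightarrows X$ has nonempty closed values, $\Pi(p;F(0))=\{0\}$, and $F$ is $\ell$-Lipschitz for some $\ell$, that is, $|\rho(z,x)-\rho(z',x)|\le\ell|z-z'|$ for all $z,z',x$.*

The case $m=0$ is (1.1). For $0<s\le1$ the triangle inequality gives $\rho(0,sp)=s$ and $\Pi(sp;F(0))=\{0\}$. Since $\operatorname{gph}F=\{\rho=0\}$ is closed, compactness yields

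$$(z_j,x_j)\to(0,sp),\quad y_j\in\Pi(x_j;F(z_j))\quad\Longrightarrow\quad y_j\to0. \tag{2.6}$$

The *Fréchet, right-sided, and limiting profiles* of $F$ are

$$\mathcal A_s:=\widehat\partial\rho(0,sp),\qquad\mathcal R_s:=\partial_\ge\rho(0,sp),\qquad\mathcal L_s:=\partial\rho(0,sp),\qquad0<s\le1,$$

and the *Clarke profile* is $\operatorname{co}\mathcal L_s$. We write $\mathcal A_s(F)$, etc., when necessary. Note that $s=1-t$ in the notation of (1.3).

If $X$ is smooth, $v^*$ denotes the derivative of the norm at $v\ne0$. It is continuous in $v$, so convexity gives

$$\|v+h\|\ge\|v\|+\langle p^*,h\rangle-o(1)\|h\|\quad\text{as }v\to sp. \tag{2.7}$$

**Definition 2.1.** (Chains and attached sets). A *chain* is a family $(K_s)_{0<s\le1}$ of nonempty compact sets with bounded union such that $K_s\subset K_r$ for $r<s$. We put $K_{s-}:=\bigcap_{r<s}K_r$ and call the chain *left-continuous* if $K_s=K_{s-}$ for all $s$.

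Given nonempty compact sets $K$ and $L$, we say that $L$ is *attached to* $K$ if $K\subset L$ and there is no compact convex $D\supset K$ for which $L\setminus D$ is nonempty and closed.

Attachment is invariant under affine embeddings. A connected compact set is attached to each of its nonempty compact subsets, but attachment is not a topological property.

**Example 2.2.** (Isolated points in attached sets). Let $V\subset\mathbb R^2$ be the union of the segments from $0$ to $(1,0)$ and from $0$ to $(0,1)$, and let $c>0$. Then $L:=V\cup\{(c,c)\}$ is attached to $\{0\}$ if and only if $c\le1/2$.

*Proof.* For $c>1/2$ take $D=\operatorname{co}V$. If $D\ni0$ is compact and convex and $L\setminus D$ is closed, then $V\subset D$ by connectedness. Hence $L\subset D$ when $c\le1/2$. ■

**Lemma 2.3.** (Countable determination of chains). *For every chain $(K_s)$ in $\mathbb R^m$ there is a countable set $Q\subset(0,1]$, containing all rationals of this interval, such that any chain agreeing with $(K_s)$ on $Q$ agrees with it everywhere. In particular, $K_s=K_{s-}$ for $s\notin Q$.*

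*Proof.* Add to the rationals the discontinuity points of the monotone functions $s\mapsto d(a;K_s)$, $a\in\mathbb Q^m$. A monotone function agreeing with one of these on $Q$ agrees with it everywhere, and a closed set is determined by its distances from rational points. For the last assertion, replace the single member $K_s$ by $K_{s-}$. ■

The next lemma is a version of the familiar passage from a Lipschitz mapping to its graph.

**Lemma 2.4.** (Reduction to the standard distance function). *Assume* (H) *and equip $Y:=\mathbb R^m\times X$ with the norm*

$$\|(z,x)\|:=\big((\ell|z|+\|x\|)^2+|z|^2\big)^{1/2}. \tag{2.8}$$

*Then $\rho=d(\cdot;\operatorname{gph}F)$, and $0$ is the only projection of $(0,p)$ onto $\operatorname{gph}F$. If $X$ is strictly convex, so is $Y$.*

*Proof.* For $y\in F(z')$ one has

$$\|(z-z',x-y)\|^2\ge\rho(z,x)^2+|z-z'|^2,$$

with equality if $z'=z$ and $y\in\Pi(x;F(z))$. This proves the first two assertions. Suppose two vectors of $Y$ and their midpoint have norm one. By strict convexity of the Euclidean plane, each of $|z|$ and $\ell|z|+\|x\|$ takes the same value at these three vectors. If $X$ is strictly convex, the vectors therefore coincide. ■

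## 3. Restrictions on Subgradients at Intermediate Points

We begin with an intermediate value property of limiting subgradients. It is related in spirit to Malý's Darboux theorem for gradients [7] and to the squeeze theorems of Lewis and Lucchetti [6]. The proof uses a standard property of infimal convolutions: their gradients are subgradients of both factors.

**Lemma 3.1.** (Attachment under a one-sided bound). *Let $g$ be Lipschitz around $0\in\mathbb R^n$ with $g(0)=0$, and let $K\subset\partial g(0)$ be nonempty and compact. If*

$$g(y)\ge\min_{a\in K}\langle a,y\rangle-o(|y|),$$

*then $\partial g(0)$ is attached to $K$.*

*Proof.* Let $D\supset K$ be compact and convex with $\partial g(0)\not\subset D$. Take any $\lambda>0$ so small that $\partial g(0)\not\subset C:=D+\lambda\mathbb B$. It suffices to find $a\in\partial g(0)$ with $d(a;D)=\lambda$.

Choose a small $\delta>0$ such that $g(y)+\sigma_C(-y)\ge\lambda|y|/2$ for $|y|\le\delta$, and define

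$$u(x):=\min_{|y|\le\delta}\{g(y)+\sigma_C(x-y)\}.$$

If $M$ is a Lipschitz constant of $\sigma_C$, every minimizer $y$ satisfies

$$\tfrac\lambda2|y|-M|x|\le u(x)\le M|x|.$$

Thus minimizers tend to $0$ with $x$. Since $u(x+h)\le u(x)+\sigma_C(h)$, the function $u$ is Lipschitz and $\partial u(0)\subset C$. Hence $u$ and $g$ coincide on no neighborhood of $0$, although $u\le g$ near $0$.

By Rademacher's theorem there are $x_k\to0$ such that $u(x_k)<g(x_k)$ and $a_k:=\nabla u(x_k)$ exists. The corresponding minimizers satisfy $y_k\ne x_k$ and $y_k\to0$. For large $k$ and small $h$,

$$u(x_k+h)\le g(y_k+h)+\sigma_C(x_k-y_k),\qquad u(x_k+h)\le g(y_k)+\sigma_C(x_k-y_k+h),$$

with equalities at $h=0$. By (2.1), $a_k\in\widehat\partial g(y_k)\cap\partial\sigma_C(x_k-y_k)$. As $x_k\ne y_k$, the point $a_k$ lies on the boundary of $C$. Any cluster point of $(a_k)$ has the required properties. ■

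Assertion (i) of the next theorem is a consequence of the results of [10]. Assertion (ii) is the gap law.

**Theorem 3.2.** (Necessary conditions on profiles). *Assume* (H), *with an arbitrary norm on $X$.*

(i) *The family $(\mathcal R_s)$ is a chain and $\mathcal L_s=\mathcal R_{s-}$. The sets $\mathcal A_s\subset\mathcal R_s$ decrease as $s$ increases. Every $(z^*,x^*)\in\mathcal L_s$ satisfies $\|x^*\|=\langle x^*,p\rangle=1$.*

(ii) *Each $\mathcal R_s$ is attached to $\mathcal R_1$, and each $\mathcal L_s$ is attached to $\mathcal L_1$. If $\mathcal A_1\ne\emptyset$, each $\mathcal R_s$ is also attached to $\mathcal A_1$.*

*Proof.* By Lemma 2.4 it is enough to consider $d=d(\cdot;\Omega)$ on a space $Y$, with $\Pi(p;\Omega)=\{0\}$. The inclusions $\mathcal A_s\subset\mathcal R_s\subset\mathcal L_s$ hold by definition, and $(\mathcal A_s)$ is monotone by (2.4).

Let $y^*\in\mathcal L_s$. Take $y_k\to sp$ and $y_k^*\in\widehat\partial d(y_k)$ with $y_k^*\to y^*$, and choose $w_k\in\Pi(y_k;\Omega)$. Then $w_k\to0$. Since $d$ decreases at unit rate from $y_k$ to $w_k$, we have $\langle y_k^*,y_k-w_k\rangle\ge d(y_k)$. As $d$ is $1$-Lipschitz, it follows that $\|y^*\|=\langle y^*,p\rangle=1$.

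For $r<s$, apply (2.4) with $\theta=r/d(y_k)$. It shows that the $y_k^*$ are Fréchet subgradients at points of $\{d=r\}$ converging to $rp$. Thus $\mathcal L_s\subset\mathcal R_r\subset\mathcal L_r$, and the closed graph of $\partial d$ gives $\mathcal L_s=\mathcal R_{s-}$.

Write vectors of $Y$ as $\xi+\tau p$, with $\xi$ in a fixed complement of $\mathbb Rp$, and use the dual coordinates in $Y^*$. By (2.3), near $sp$ the function $d$ increases in direction $p$ at rate at least $1/2$. Hence there is a Lipschitz function $g_s$ with $g_s(0)=0$ such that, for small $(\xi,\tau)$,

$$\operatorname{sign}\big(d(sp+\xi+\tau p)-s\big)=\operatorname{sign}\big(\tau+g_s(\xi)\big). \tag{3.1}$$

So $\Omega_s$ is locally a reflected epigraph, and

$$N(sp;\Omega_s)=\{\lambda(a,1)\mid\lambda\ge0,\ a\in\partial g_s(0)\}.$$

Comparison with (2.5) yields

$$\mathcal R_s=\partial g_s(0)\times\{1\}. \tag{3.2}$$

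This set is nonempty and compact, which completes (i).

For (ii), the triangle inequality gives

$$d(sp+y)-s\ge d(p+y)-1. \tag{3.3}$$

By (2.3) and Lemma 3.1, $\mathcal L_s$ is attached to $\mathcal L_1$. Next substitute $y=\xi-g_1(\xi)p$ in (3.3). The right-hand side vanishes, so (3.1) gives $g_s\ge g_1$ near $0$. Now (2.3), (3.2), and Lemma 3.1 with $K=\partial g_1(0)$ show that $\mathcal R_s$ is attached to $\mathcal R_1$.

Finally, if $(a,1)\in\mathcal A_1$, the same substitution in the subgradient inequality at $p$ gives $g_s(\xi)\ge g_1(\xi)\ge\langle a,\xi\rangle-o(\|\xi\|)$. Lemma 3.1 then applies with $K=\{a\mid(a,1)\in\mathcal A_1\}$. ■

When $X$ is smooth, (i) forces $x^*=p^*$. *In this case we omit the component $p^*$ and regard the profiles as families of subsets of $\mathbb R^m$.*

In Hilbert spaces, (1.3) admits a second improvement, which needs neither Lipschitz continuity nor uniqueness of the projection.

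**Theorem 3.3.** (Concavity of Fréchet profiles in Hilbert spaces). *Let $Z$ be a normed space, $X$ a Hilbert space, and $F\colon Z\rightrightarrows X$ a mapping with nonempty values. Suppose that $\|p\|=1$ and $0\in\Pi(p;F(0))$. Then $\widehat\partial\rho(0,sp)=A_s\times\{p\}$ for some $A_s\subset Z^*$, and*

$$(1-\theta)A_r+\theta A_s\subset A_q\quad\text{whenever}\quad\frac1q=\frac{1-\theta}r+\frac\theta s,\quad0<\theta<1,\quad r,s\in(0,1]. \tag{3.4}$$

*Proof.* The first assertion follows from (2.1), since $\rho(0,\cdot)\le\|\cdot\|$ with equality at $sp$. We use the classical fact that

$$\Psi(z,x):=\rho(z,x)^2-\|x\|^2=\inf_{y\in F(z)}\big(\|y\|^2-2\langle x,y\rangle\big)$$

is concave in $x$. Squaring the subgradient inequality shows that $a\in A_s$ if and only if

$$\Psi(z,sp+h)\ge2s\langle a,z\rangle-o(\|z\|+\|h\|).$$

Combine these inequalities for $a\in A_r$ and $b\in A_s$ with the weights $(1-\theta)q/r$ and $\theta q/s$. The weights sum to one, and the corresponding mean of $r$ and $s$ is $q$. By concavity,

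$$\Psi(z,qp+h)\ge2q\langle(1-\theta)a+\theta b,z\rangle-o(\|z\|+\|h\|),$$

which proves (3.4). ■

**Corollary 3.4.** (Lower bound for the error of the intermediate estimate). *In Theorem 3.3 let $A_1\ne\emptyset$, and put $\operatorname{err}(s):=\sup_{a\in A_s}d(a;A_1)$. Then*

$$\operatorname{err}(s)\ge\frac{1/s-1}{1/r-1}\,\operatorname{err}(r),\qquad0<r<s<1. \tag{3.5}$$

*In particular, if the Fréchet estimate* (1.3) *is exact for one $t\in(0,1)$, it is exact for all of them.*

*Proof.* Let $\theta$ be the fraction in (3.5), $a\in A_r$, and $b\in A_1$. By (3.4), $\theta a+(1-\theta)b\in A_s$. Hence $\operatorname{err}(s)\ge d(a;A_1)-(1-\theta)\|a-b\|$. Take the supremum over $b$ and then over $a$. The last assertion follows from (3.5) and the monotonicity in (1.3). ■

## 4. Distance Functions with Prescribed Right-Sided and Limiting Subgradients

We now prove the converse of the gap law. Attachment enters only through the following lemma.

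**Lemma 4.1.** (Small perturbations with a prescribed gradient). *Let $L\subset\mathbb R^m$ be attached to $K$. Suppose that*

$$f_0=\min_{a\in K}\langle a,\cdot\rangle,\qquad\text{or that $K$ is convex and }f_0=\sigma_K. \tag{4.1}$$

*For any $b\in L$ and $\varepsilon,\eta>0$ there are a Lipschitz function $f$ on $\mathbb R^m$ and $\kappa\in(0,\eta]$ such that*

$$|f-f_0|\le\eta,\qquad\partial f(z)\subset L+\varepsilon\mathbb B\ \text{ for all }z,\qquad f(z)=\langle b,z\rangle-\kappa\ \text{ near }0.$$

*Proof.* Let $\mathcal F$ consist of the locally Lipschitz functions $f$ such that $f-f_0$ is bounded and $\widehat\partial f(z)\subset L+\varepsilon\mathbb B$ for all $z$. The same inclusion then holds for $\partial f$, and $f$ is globally Lipschitz. The class $\mathcal F$ is stable under addition of constants and, by (2.1), under finite minima. In both cases of (4.1), $\partial f_0(z)\subset K$.

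Let $P$ be the set of $b\in L$ for which some $f\in\mathcal F$ equals $\langle b,\cdot\rangle$ near $0$. Then $K\subset P$. Indeed, for $b\in K$ use $\min\{f_0+1,\langle b,\cdot\rangle\}$ in the first case of (4.1), and the convex function $\max\{f_0-1,\langle b,\cdot\rangle\}$ in the second.

We claim that $b\in P$ whenever $b\in L$ and $|b-c|<\varepsilon$ for some $c\in\operatorname{co}P$. Write $c$ as a convex combination of points of $P$, and let $f\in\mathcal F$ be the minimum of the corresponding functions. Then $f(0)=0$ and $f\le\langle c,\cdot\rangle$ on some ball $\delta\mathbb B$. Put

$$\gamma:=\tfrac13(\varepsilon-|b-c|)\delta,\qquad g(z):=\langle b,z\rangle+\max\{\varepsilon|z|,\gamma\}-2\gamma.$$

We have $\partial g(z)\subset b+\varepsilon\mathbb B$ everywhere, $g>f$ on the sphere $|z|=\delta$, and $g=\langle b,\cdot\rangle-\gamma<f$ near $0$. Replace $f$ by $\min\{f,g\}$ inside $\delta\mathbb B$, and then add $\gamma$ everywhere. The resulting function belongs to $\mathcal F$ and proves the claim.

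Let $D:=\overline{\operatorname{co}}\,P\supset K$. By the claim, $L\setminus D=\{a\in L\mid d(a;D)\ge\varepsilon\}$. This set is closed, hence empty by attachment. The claim now gives $P=L$.

Finally, take $f\in\mathcal F$ associated with $b$. Since $f_0$ is positively homogeneous, $\kappa f(\cdot/\kappa)-\kappa$ has all the required properties for small $\kappa>0$. ■

The next proposition adds moving points to a given mapping. Each point carries one prescribed subgradient. It sits in a small spherical cup, which prevents it from being a nearest point beyond a prescribed distance. For smooth $X$ we write $x=\xi+\tau p$ with $\xi\in\ker p^*$.

**Proposition 4.2.** (Enlarging the right-sided profile). *Let $X$ be smooth and strictly convex with $\dim X\ge2$. Let $(R_s)$ be a chain in $\frac12\mathbb B$ whose members are all attached to a set $K$, and let $f_0$ satisfy* (4.1). *Let $F_0$ satisfy* (H) *with $\ell=1$ and $\mathcal R_s(F_0)\subset R_s$ for all $s$. Suppose there are a continuous $\psi\colon\ker p^*\to\mathbb R$ and distinct nonzero points $w_k=\xi_k+\psi(\xi_k)p\to0$ such that:*

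(a) *near each $(0,w_k)$, the graph of $F_0$ is given by $\tau+f_0(z)\le\psi(\xi)$;*

(b) *for some unit vectors $p_k\to p$ and numbers $t_k>1$ with $t_k\to1$, the ball $C_k:=B(w_k+t_kp_k;t_k)$ meets $F_0(0)$ only at $w_k$.*

*Then some $F$ satisfying* (H) *with $\ell=1$ has $\mathcal R_s(F)=R_s$ and $\mathcal A_s(F)=\mathcal A_s(F_0)$ for all $s$.*

*Proof.* Discarding finitely many $w_k$, assume that $\langle p_k^*,p\rangle>0$. Let $Q=\{q_1,q_2,\dots\}$ be given by Lemma 2.3 for $(R_s)$. Let $(r_k,b_k)$ list, each infinitely often, the pairs $(r,b)$ with $r\in Q$ and $b$ in a countable dense subset of $R_r$.

*Step 1: choice of parameters.* Choose $0<\varepsilon_k<\min\{t_k-1,1/4\}$ so that

$$(r_k,r_k+2\varepsilon_k]\cap\{q_1,\dots,q_k\}=\emptyset. \tag{4.2}$$

Put

$$c_k:=w_k+(r_k+\varepsilon_k)p_k,\qquad U_k:=\operatorname{int}B(c_k;r_k+\varepsilon_k)\subset C_k\setminus\{w_k\}.$$

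Choose $\zeta_k>0$ so that $7\zeta_k<\|p-w_k\|-1$ and the description in (a) holds for $|z|\le3\zeta_k$ and $\|x-w_k\|\le4\zeta_k$. Note that $\varepsilon_k\to0$ and $\zeta_k\to0$.

The set $B(p;1)\cup\bigcup_{j\ne k}C_j$ is compact and does not contain $w_k$. We can therefore choose $0<\delta_k<\zeta_k$ so that

$$B(w_k;\delta_k)\cap C_j=\emptyset\quad(j\ne k),\qquad\tau\le\psi(\xi)+\varepsilon_k\zeta_k\ \text{ on }B(w_k;\delta_k). \tag{4.3}$$

The cup is the compact set $G_k:=B(w_k;\delta_k)\setminus U_k$.

We claim that $w_k\in\Pi(y;G_k)$ implies $t:=\|y-w_k\|\le r_k+\varepsilon_k$. Let $t>0$. Near $w_k$ the open ball $\operatorname{int}B(y;t)$ lies in $U_k$. The supporting half-space of $U_k$ at $w_k$ therefore contains this ball, and strict convexity gives $y=w_k+tp_k$. If $t>r_k+\varepsilon_k$, strict convexity also puts every boundary point of $U_k$ other than $w_k$ in $\operatorname{int}B(y;t)$. Some of these points belong to $G_k$ because $\dim X\ge2$. This contradiction proves the claim.

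By the claim and compactness, there is $0<\eta_k<\min\{\delta_k,\varepsilon_k\}$ such that

$$\|y-w_k\|>d(y;G_k)+\eta_k\quad\text{whenever}\quad r_k+2\varepsilon_k\le d(y;G_k)\le3. \tag{4.4}$$

Since $\langle p_k^*,p\rangle>0$, we may also require $w_k+\kappa p\in U_k$ for $0<\kappa\le\eta_k$. Let $f_k$ and $\kappa_k$ be given by Lemma 4.1 for $R_{r_k},b_k,\varepsilon_k,\eta_k$.

*Step 2: the mapping.* Put $\lambda_k(z):=\varepsilon_k\max\{|z|-\zeta_k,0\}$. For $|z|\le3\zeta_k$ define

$$T_k(z):=\big(G_k-(f_0+\lambda_k)(z)p\big)\cup\big\{w_k-(f_k+\lambda_k)(z)p\big\},$$

and let $T_k(z):=\emptyset$ otherwise. Set

$$F(z):=F_0(z)\cup\bigcup_kT_k(z).$$

Denote the distance functions of $F$ and $F_0$ by $\rho$ and $\rho_0$.

The functions $f_0+\lambda_k$ and $f_k+\lambda_k$ are $1$-Lipschitz. Every $y\in T_k(z)$ has the form $v-(f_0+\lambda_k)(z)p$ with $v\in B(w_k;\delta_k)$. Hence

$$\|y-w_k\|\le4\zeta_k,\qquad\|p-y\|>1+3\zeta_k\ge1+|z|\qquad(y\in T_k(z)). \tag{4.5}$$

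By (a) and (4.3),

$$T_k(z)\subset F_0(z)\quad\text{if }|z|\ge2\zeta_k. \tag{4.6}$$

Thus $z\mapsto d(x;F_0(z)\cup T_k(z))$ is $1$-Lipschitz on each of the open sets $|z|<3\zeta_k$ and $|z|>2\zeta_k$, and so on $\mathbb R^m$. Taking the infimum over $k$ shows that $F$ is $1$-Lipschitz.

For $z\ne0$ only finitely many $T_k(z)$ are nonempty, while the compact sets $T_k(0)$ converge to the point $0\in F_0(0)$. So $F$ has closed values. By (4.5), it satisfies (H).

*Step 3: the Fréchet profile.* By (2.1), $\mathcal A_s(F)\subset\mathcal A_s(F_0)$. Conversely, let $a\in\mathcal A_s(F_0)$, so that $|a|\le1$. Its subgradient inequality for $\rho$ needs checking only at points $(z,sp+h)$ where $\rho<\rho_0$. At such a point a projection $y$ lies in some $T_k(z)$, and (4.5) gives $\|sp-y\|\ge s+|z|$. By (2.6) and (2.7),

$$\rho(z,sp+h)\ge s+|z|+\langle p^*,h\rangle-o(1)\|h\|\quad\text{as }(z,h)\to0.$$

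Hence $a\in\mathcal A_s(F)$.

*Step 4: the prescribed subgradients occur.* By (b) and (4.3), $F(0)\cap U_k=\{w_k+\kappa_kp\}$. Therefore $r_k<\rho(0,c_k)<r_k+\varepsilon_k$. Apart from $w_k-(f_k+\lambda_k)(z)p$, every point of $F(z)$ is at distance at least $r_k+\varepsilon_k-|z|$ from $c_k$. Consequently, near $(0,c_k)$,

$$\rho(z,x)=\big\|x-w_k+(\langle b_k,z\rangle-\kappa_k)p\big\|.$$

Its gradient at $(0,c_k)$ is $(\langle v_k^*,p\rangle b_k,v_k^*)$, where $v_k:=(r_k+\varepsilon_k)p_k-\kappa_kp$. Along the indices with $(r_k,b_k)=(r,b)$, we have $c_k\to rp$ and $\rho(0,c_k)>r$, and the gradients tend to $(b,p^*)$. Since $\mathcal R_r(F)$ is closed by Theorem 3.2, we obtain $R_r\subset\mathcal R_r(F)$ for $r\in Q$.

*Step 5: no other subgradients occur.* Let $s\in Q$ and $a\in\mathcal R_s(F)$. Choose $\alpha_j\downarrow0$ and

$$(z_j,x_j)\to(0,sp),\quad\varrho_j:=\rho(z_j,x_j)\ge s,\quad(a_j,x_j^*)\in\widehat\partial_{\alpha_j}\rho(z_j,x_j),\quad(a_j,x_j^*)\to(a,p^*).$$

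If $\varrho_j=\rho_0(z_j,x_j)$ infinitely often, then $a\in\mathcal R_s(F_0)\subset R_s$ by (2.1).

Otherwise, for large $j$ a projection of $x_j$ lies in $T_k(z_j)\setminus F_0(z_j)$ for some $k=k_j$. By (2.6) and (4.5), $k_j\to\infty$, and by (4.6), $|z_j|<2\zeta_k$. This projection has the form $v-g_j(z_j)p$, where either $v\in G_k$ and $g_j=f_0+\lambda_k$, or $v=w_k$ and $g_j=f_k+\lambda_k$.

In the second case, $y:=x_j+(f_0+\lambda_k)(z_j)p$ satisfies

$$\varrho_j\le d(y;G_k)\le\|y-w_k\|\le\varrho_j+\eta_k.$$

For large $j$, (4.4) gives $s\le\varrho_j<r_k+2\varepsilon_k$. Then (4.2) gives $s\le r_k$, and so $R_{r_k}\subset R_s$. Since also $K\subset R_s$, in both cases

$$\partial g_j(z_j)\subset R_s+2\varepsilon_k\mathbb B. \tag{4.7}$$

For $z$ near $z_j$ we have $v-g_j(z)p\in F(z)$, and hence

$$\rho\big(z,\,x_j-(g_j(z)-g_j(z_j))p\big)\le\varrho_j.$$

Put $\mu_j:=\langle x_j^*,p\rangle\to1$. The $\alpha_j$-subgradient inequality at these points yields

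$$\langle a_j,z-z_j\rangle\le\mu_j\big(g_j(z)-g_j(z_j)\big)+(2\alpha_j+o(1))|z-z_j|\quad\text{as }z\to z_j.$$

Thus $a_j/\mu_j\in\widehat\partial_{2\alpha_j/\mu_j}g_j(z_j)$. By (2.2) and (4.7), $a\in R_s$.

We have shown that $\mathcal R_s(F)=R_s$ on $Q$. Lemma 2.3 extends this equality to all $s$. ■

**Theorem 4.3.** (Characterization of right-sided, limiting, and Clarke profiles). *Let $X$ be smooth and strictly convex with $2\le\dim X<\infty$, let $\|p\|=1$, and let $(K_s)_{0<s\le1}$ be a family of subsets of $\mathbb R^m$.*

(i) *It is the right-sided profile of a mapping satisfying* (H) *if and only if it is a chain whose members are all attached to $K_1$.*

(ii) *It is the limiting profile of such a mapping if and only if it is a left-continuous chain whose members are all attached to $K_1$.*

(iii) *It is the Clarke profile of such a mapping if and only if it is a left-continuous chain of convex sets.*

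*For families in $\frac12\mathbb B$ one can take $\ell=1$.*

*Proof.* Necessity follows from Theorem 3.2. For (iii), recall that taking convex hulls commutes with nested intersections of compact sets.

Replacing $F(z)$ by $F(cz)$, $c>0$, multiplies its profiles by $c$. For sufficiency in (i) we may thus assume $K_s\subset\frac12\mathbb B$. Put

$$f_0:=\min_{a\in K_1}\langle a,\cdot\rangle,\qquad F_0(z):=\{\xi+\tau p\mid\tau+f_0(z)\le0\}.$$

Then $\rho_0=\max\{\tau+f_0(z),0\}$, so $\mathcal R_s(F_0)\subset\partial f_0(0)\subset K_s$. Take $\psi=0$, distinct nonzero $w_k\to0$ in $\ker p^*$, $p_k=p$, and $t_k=1+1/k$. Strict convexity gives (H) and (b), and Proposition 4.2 with $K=K_1$ proves (i).

Assertion (ii) follows because $\mathcal L_s=\mathcal R_{s-}$. It implies (iii), since convex sets are connected. ■

For instance, a limiting profile can equal $\{0\}$ for $s>1/2$ and the set $L$ of Example 2.2 for $s\le1/2$ exactly when $c\le1/2$.

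## 5. Joint Realization of Fréchet and Right-Sided Subgradients

By Theorem 3.3, the possible Fréchet profiles depend on the norm. We consider two planes with unit ball $\{(\xi,\tau)\mid\Phi(\xi)+\tau^2\le1\}$:

$$E:\quad\Phi(\xi)=\xi^2;\qquad\qquad E_\flat:\quad\Phi(\xi)=\xi^2e^{-1/\xi^2},\quad\Phi(0)=0.$$

The first is Euclidean. In the second, $\Phi''(\xi)=(2+2\xi^{-2}+4\xi^{-4})e^{-1/\xi^2}>0$ for $\xi\ne0$. Thus $E_\flat$ is strictly convex, and its norm is $C^\infty$ off the origin. We shall use its property

$$\lim_{\xi\downarrow0}\frac{\Phi'(\xi/s)}{\Phi'(\xi/q)}=0\qquad(0<q<s). \tag{5.1}$$

In both planes take $p=(0,1)$, so that $p^*=(0,1)$. The lower boundary of $B(sp;s)$ is the graph of the convex function

$$\beta_s(\xi):=s-s\sqrt{1-\Phi(\xi/s)},\qquad\text{with}\qquad\beta_s'(\xi)=\beta_1'(\xi/s)=\frac{\Phi'(\xi/s)}{2\sqrt{1-\Phi(\xi/s)}}.$$

**Proposition 5.1.** (Realization of convex chains). *Let $(A_s)$ be a chain of convex subsets of $\frac12\mathbb B$. Suppose that $X=E_\flat$, or that $X=E$ and* (3.4) *holds. Then some $F_0$ satisfying* (H) *with $\ell=1$ has*

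$$\mathcal A_s(F_0)=\mathcal R_s(F_0)=A_s\quad\text{for all }s,$$

*and satisfies* (a) *and* (b) *of Proposition 4.2 with $f_0=\sigma_{A_1}$.*

*Proof.* Write $\sigma_s:=\sigma_{A_s}$, and let $Q=\{q_1=1,q_2,\dots\}$, listed without repetition, be given by Lemma 2.3.

*Step 1: the mapping.* Define even functions $\psi_i$ with $\psi_i(0)=0$ by their derivatives for $\xi\ge0$. In $E$ put

$$\psi_1'(\xi):=\xi,\qquad\psi_i'(\xi):=\max\{\xi/q_i,\ \xi+\xi^2\}\quad(i\ge2).$$

In $E_\flat$ put

$$\psi_1'(\xi):=0,\qquad\psi_i'(\xi):=\max\Big\{\tfrac12\Phi'(\xi/q_i),\ \ i\max_{j<i,\ q_j>q_i}\Phi'(\xi/q_j)\Big\}\quad(i\ge2).$$

For fixed $i\ge2$ the first entry dominates near $0$; in $E_\flat$ this follows from (5.1). Hence, for every $i\ge1$,

$$\psi_i\le\beta_{q_i}\quad\text{on some neighborhood of }0. \tag{5.2}$$

Moreover, for all $i\ge2$ and all $\xi$,

$$\psi_i(\xi)-\psi_1(\xi)\ge|\xi|^3/3\ \text{ in }E,\qquad\psi_i(\xi)-\psi_1(\xi)\ge\Phi(\xi)\ \text{ in }E_\flat. \tag{5.3}$$

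Define

$$F_0(z):=\{(\xi,\tau)\mid\tau+\sigma_{q_i}(z)\le\psi_i(\xi)\ \text{ for all }i\}.$$

Its values are nonempty and closed. It is $1$-Lipschitz because $F_0(z)-|z-z'|p\subset F_0(z')$. By (5.3), $F_0(0)=\{\tau\le\psi_1(\xi)\}$, and (a) holds with $\psi=\psi_1$ and $\xi_k=1/k$.

In $E_\flat$ the set $F_0(0)$ is a half-plane, so (H) and (b) hold as in Theorem 4.3. In $E$, every point of $F_0(0)$ satisfies

$$\xi^2+(\tau-c)^2\ge(\tau-c+1)^2+2c-1.$$

With $c=1$ this gives (H). With $c=1+\xi_k^2/2$ it shows that $w_k$ is a projection of $(0,c)$, at distance $(1+\xi_k^2)^{1/2}$. Thus (b) holds with $p_k$ directed from $w_k$ to $(0,c)$ and $1<t_k<(1+\xi_k^2)^{1/2}$.

*Step 2: $A_s\subset\mathcal A_s(F_0)$ for $s\in Q$.* Let $a\in A_s$ and $w=(\xi,\tau)\in\Pi(sp+h;F_0(z))$, with $(z,h)$ small. By (2.6) and (5.2), $\tau+\langle a,z\rangle\le\beta_s(\xi)$. Hence $v:=sp-w-\langle a,z\rangle p$ has norm at least $s$. Now (2.7) gives

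$$\rho_0(z,sp+h)=\|v+h+\langle a,z\rangle p\|\ge s+\langle a,z\rangle+\langle p^*,h\rangle-o(|z|+\|h\|).$$

*Step 3: a comparison of slopes.* Fix $s\in Q$, a unit vector $e\in\mathbb R^m$, and $\delta>0$. Put $c:=\sigma_s(e)+\delta$. We claim that there are $\xi_*>0$ and a continuous function $\chi$, positive on $(0,\xi_*]$, such that

$$\beta_s'(\xi)-\psi_i'(\xi)\le\big(c-\sigma_{q_i}(e)\big)\chi(\xi)\quad\text{for all }i\text{ and }0\le\xi\le\xi_*. \tag{5.4}$$

Note that $c-\sigma_{q_i}(e)$ is always at least $\delta-1$, and is at least $\delta$ when $q_i\ge s$.

In $E_\flat$ take $\chi:=\beta_s'/\delta$. Then (5.4) is immediate for $q_i\ge s$. For $q_i<s$ it suffices to have $\psi_i'\ge\chi$. Write $s=q_j$, and observe that $\beta_s'(\xi)\le\Phi'(\xi/s)$ for small $\xi\ge0$. For these $\xi$, the definition of $\psi_i$ gives $\psi_i'\ge\chi$ whenever $i>\max\{j,1/\delta\}$. For the finitely many remaining indices, use (5.1) and decrease $\xi_*$.

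In $E$ we have $\beta_s'(\xi)=\xi/s+O(\xi^3)$. If $s=1$, take $\chi(\xi):=\xi^2$. The left-hand side of (5.4) is $O(\xi^3)$ for $i=1$, and at most $-\xi^2+O(\xi^3)$ uniformly in $i\ge2$. This proves (5.4) in that case.

If $s<1$ in $E$, then (3.4) shows that $\lambda\mapsto\sigma_{1/\lambda}(e)$ is concave and nondecreasing on $[1,\infty)$. Slightly increasing the slope of a supporting line at $1/s$, we find $\mu>0$ such that

$$\sigma_q(e)\le\sigma_s(e)+\delta/2+\mu(1/q-1/s)\quad\text{for all }q\in(0,1].$$

Take $\chi(\xi):=\xi/\mu$. The right-hand side of (5.4) is at least $\xi/s-\xi/q_i+\delta\xi/(2\mu)$. The left-hand side is at most $\xi/s-\xi/q_i+O(\xi^3)$, uniformly in $i$. The claim follows.

*Step 4: $\mathcal R_s(F_0)\subset A_s$ for $s\in Q$.* Keep the notation of Step 3. Let $(z,x)$ be close to $(0,sp)$, with $x=(\xi_0,\tau_0)$ and $\varrho:=\rho_0(z,x)\ge s$. We show that

$$\rho_0(z+te,\,x-tcp)\le\rho_0(z,x)\quad\text{for all small }t>0. \tag{5.5}$$

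By symmetry assume $\xi_0\ge0$. Since $F_0(z)$ is symmetric in $\xi$ and the norm is monotone in $|\xi|$, there is a projection $(\xi,\tau)$ of $x$ with $\xi\ge0$. By (2.6) it is close to $0$. Thus $\xi<\xi_*$, and the projection lies on the lower boundary of $B(x;\varrho)$, away from the endpoints of that arc. At a small abscissa $u\ge0$ the arc has slope

$$\beta_1'\big((u-\xi_0)/\varrho\big)\le\beta_1'(u/s)=\beta_s'(u),$$

where we used $\varrho\ge s$. Therefore, for $\xi'$ slightly larger than $\xi$,

$$w':=(\xi',\tau')\in B(x;\varrho),\qquad\text{where }\tau':=\tau+\beta_s(\xi')-\beta_s(\xi).$$

Given a small $t>0$, choose $\xi'$ with $\int_\xi^{\xi'}\chi=t$. Sublinearity of the support functions and integration of (5.4) give, for every $i$,

$$\tau'-tc+\sigma_{q_i}(z+te)\le\psi_i(\xi)+\beta_s(\xi')-\beta_s(\xi)-t\big(c-\sigma_{q_i}(e)\big)\le\psi_i(\xi').$$

Hence $w'-tcp\in F_0(z+te)$, which proves (5.5).

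By (5.5), every $(a,x^*)\in\widehat\partial_\varepsilon\rho_0(z,x)$ satisfies

$$\langle a,e\rangle\le c\langle x^*,p\rangle+\varepsilon(1+|c|).$$

Passing to the limit, we get $\langle a,e\rangle\le\sigma_s(e)+\delta$ for all $a\in\mathcal R_s(F_0)$. As $e$ and $\delta$ are arbitrary, $\mathcal R_s(F_0)\subset A_s$.

Steps 2 and 4 show that both profiles equal $A_s$ on $Q$. In particular both are chains, and Lemma 2.3 completes the proof. ■

**Theorem 5.2.** (Characterization of pairs of profiles). *Let $(A_s)$ and $(R_s)$ be families of subsets of $\mathbb R^m$ with $A_1\ne\emptyset$.*

(i) *They are the Fréchet and right-sided profiles of one mapping $F\colon\mathbb R^m\rightrightarrows E_\flat$ satisfying* (H) *if and only if both are chains and, for every $s$, the set $A_s$ is convex, $A_s\subset R_s$, and $R_s$ is attached to $A_1$.*

(ii) *They are these profiles for a mapping into the Euclidean plane satisfying* (H) *if and only if the conditions in* (i) *and* (3.4) *hold.*

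*The limiting profile is then $(R_{s-})$. For families in $\frac12\mathbb B$ one can take $\ell=1$.*

*Proof.* Necessity follows from Theorems 3.2 and 3.3. For sufficiency, rescale the families into $\frac12\mathbb B$, take $F_0$ from Proposition 5.1, and apply Proposition 4.2 with $K=A_1$. ■

The conditions in (i) are necessary for every finite-dimensional norm. So, up to affine isomorphism, the single plane $E_\flat$ produces every pair of profiles with $\mathcal A_1\ne\emptyset$ that occurs under (H) in any finite-dimensional space.

## 6. Some Applications

We first pass to the standard distance function. Let $Y_m:=\mathbb R^m\times E_\flat$ carry the strictly convex norm (2.8) with $\ell=1$, and put $\bar y:=(0,p)$.

**Corollary 6.1.** (Prescribed profiles of standard distance functions). *Consider a family, or a pair of families, in $\frac12\mathbb B\subset\mathbb R^m$ satisfying the conditions of one part of Theorem 4.3 or of Theorem* 5.2(i). *There is a closed set $\Omega\subset Y_m$ with $\Pi(\bar y;\Omega)=\{0\}$ such that the corresponding subdifferentials of $d(\cdot;\Omega)$ at $s\bar y$, $0<s\le1$, are the images of the given sets under $a\mapsto(a,p^*)$.*

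*Proof.* Take $\Omega=\operatorname{gph}F$ and apply Lemma 2.4. ■

Profiles always lie in a hyperplane. The next result therefore shows that the dimension $m+2$ cannot be lowered for any nonconstant Fréchet profile having an $m$-dimensional member.

**Proposition 6.2.** (Optimality of the dimension). *Let $\Omega$ be closed in an $n$-dimensional normed space, with $\|p\|=1$ and $\Pi(p;\Omega)=\{0\}$. If some $\mathcal A_s$ has dimension $n-1$, the Fréchet profile is constant.*

*Proof.* Let $a$ lie in the relative interior of $\mathcal A_s$, and put $\nu(y):=d(y;\mathbb Rp)$. The set $\mathcal A_s$ lies in the dual unit ball and is a neighborhood of $a$ in the hyperplane $\langle\cdot,p\rangle=1$. Hence $\|y\|\ge\langle a,y\rangle+\delta\nu(y)$ for some $\delta>0$ and all $y$. Also $\|y\|\le|\langle a,y\rangle|+2\nu(y)$.

Let $h\to0$ and $w\in\Pi(p+h;\Omega)$, so that $w\to0$. By (2.4) with $\theta=0$, we have $\langle a,w\rangle\le o(1)\|w\|$. It follows that

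$$\langle a,w\rangle\le o(1)\nu(w)\le o(1)\big(\|h\|+\nu(h-w)\big).$$

Consequently,

$$d(p+h;\Omega)\ge1+\langle a,h\rangle-\langle a,w\rangle+\delta\nu(h-w)\ge1+\langle a,h\rangle-o(\|h\|).$$

Thus $a\in\mathcal A_1$, and taking closures gives $\mathcal A_s=\mathcal A_1$. The same argument applies to every $r<s$, and monotonicity covers $r>s$. ■

Next, the error of (1.3) can follow any continuous monotone law, even when the Fréchet and limiting subdifferentials agree along the whole segment.

**Corollary 6.3.** (Prescribed error in the intermediate estimates). *Let $\gamma\colon[0,1)\to[0,1/2]$ be continuous and nondecreasing with $\gamma(0)=0$. There is a closed subset $\Omega$ of the three-dimensional space $Y_1$ with $\Pi(\bar y;\Omega)=\{0\}$ and*

$$\widehat\partial d((1-t)\bar y;\Omega)=\partial d((1-t)\bar y;\Omega)=[0,\gamma(t)]\times\{p^*\},\qquad0\le t<1.$$

*The same profiles occur for a mapping into the Euclidean plane satisfying* (H) *if and only if $\gamma$ is a concave function of $t/(1-t)$.*

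*Proof.* Apply Theorem 5.2 and Corollary 6.1 to $A_s=R_s=[0,\gamma(1-s)]$. ■

Taking $\gamma$ proportional to $t/(1-t)$ on $[0,1-r]$ and constant afterwards gives equality in (3.5), so that bound is sharp.

Finally, an example in [10, Section 4] shows that $\partial_\ge d$ cannot in general be replaced by $\partial d$ in (2.5). We can describe exactly where this replacement may fail along a projection segment.

**Corollary 6.4.** (Exceptional sets for the enlargement formula). *Let $\Omega$ be closed in a finite-dimensional normed space, with $\|p\|=1$ and $\Pi(p;\Omega)=\{0\}$. Then*

$$N(sp;\Omega_s)=\bigcup_{\lambda\ge0}\lambda\,\partial d(sp;\Omega)$$

*for all $s\in(0,1]$ outside an at most countable set. Conversely, every at most countable subset of $(0,1]$ is the exact exceptional set for some such $\Omega$ in $Y_1$, with $\bar y$ in place of $p$.*

*Proof.* By (2.5) and Theorem 3.2(i), the formula holds exactly when $\mathcal R_s=\mathcal R_{s-}$. Lemma 2.3 gives the first assertion. Given distinct points $s_1,s_2,\dots$ of $(0,1]$, apply Corollary 6.1 to the chain

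$$R_s:=\Big[0,\ \sum_{i:\ s_i>s}2^{-i-1}\Big].$$

Its members are connected, hence attached to $R_1$, and $R_s\ne R_{s-}$ precisely at the points $s_i$. ■
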